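\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lP}{\underline{P}}
\newcommand{\uP}{\overline{P}}

\title[Optimal Ambiguity Rates for DIPK]{Optimal Ambiguity Rates for Dynamic Imprecise Probability Kinematics with a Finite-Valued Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dynamic imprecise probability kinematics (DIPK), due to Caprio and Gong, moves a set of probabilities toward the empirical distribution by an amount that a stickiness coefficient controls. We determine how fast the ambiguity of the set can vanish if the set is to contain the law of the data with asymptotic probability arbitrarily close to one. The data are i.i.d.\ and take $m$ values, and their law ranges over a compact set of positive volume in the interior of the prior set. Let $\rho_n$ be nonincreasing, with $\sqrt n\rho_n$ nondecreasing. When the stickiness may depend on the data, ambiguity $\rho_n$ is attainable if and only if $\sqrt n\rho_n\to\infty$ for $m=2$, if and only if $\sqrt n\rho_n/(\log n\log\log n)^{1/4}\to\infty$ for $m=3$, and if and only if $\sum_n(n\rho_n)^{-2}<\infty$ for $m\geq4$. When the stickiness is fixed in advance, the last criterion applies for every $m\ge2$.
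\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{intro}
An agent who starts from imprecise beliefs expects data to make them sharper, and hopes that the truth is not discarded along the way. This paper finds the exact tradeoff between these two wishes for dynamic imprecise probability kinematics (DIPK), the updating method of Caprio and Gong \cite{cg}, when the data are i.i.d.\ and take finitely many values.

DIPK applies Jeffrey's rule to a set of priors. The new probability of an observed value is a weighted average of its old probability and its empirical frequency. The weight $\beta$ of the old probability, called the \textit{stickiness}, is left to the agent. The convergence results of \cite[Sections 5 and 6]{cg} state that, if $\beta$ tends to zero, the updated beliefs agree in the limit with the law of the data. We ask how far such results can be strengthened.

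\subsection{Ambiguity and coverage}
We measure the ambiguity left after $n$ observations by $W_n$, the largest gap between the upper and the lower probability of an observable event. We say that the beliefs \textit{cover} the truth if the true probability of every observable event lies between its lower and upper probability.

Convergence does not imply coverage. The elements of a credal set may approach one another faster than they approach the truth, and then the reported ambiguity is much smaller than the actual error. Ordinary confidence regions cover the truth with width of order $n^{-1/2}$, so one may expect that a suitable stickiness lets DIPK do the same.

\subsection{The role of the number of values}
We show that the answer depends on the number $m$ of values that an observation can take. Call a rate $\rho_n$ attainable if DIPK can keep $W_n\le\rho_n$ for large $n$ while covering the truth with asymptotic probability as close to one as desired. We require this for all laws in a compact set of positive volume in the interior of the prior set, and we consider nonincreasing rates for which $\sqrt n\rho_n$ is nondecreasing. The following conditions are necessary and sufficient.

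\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
 & stickiness fixed in advance & stickiness chosen from the data\\ \hline
$m=2$ & $\sum_n(n\rho_n)^{-2}<\infty$ & $\sqrt n\rho_n\to\infty$\\
$m=3$ & $\sum_n(n\rho_n)^{-2}<\infty$ & $\sqrt n\rho_n/(\log n\log\log n)^{1/4}\to\infty$\\
$m\geq4$ & $\sum_n(n\rho_n)^{-2}<\infty$ & $\sum_n(n\rho_n)^{-2}<\infty$
\end{tabular}
\end{center}

The series diverges for $\rho_n=\sqrt{\log n/n}$, and converges for $\rho_n=\sqrt{(\log n)^{1+\epsilon}/n}$ with $\epsilon>0$. For $m\ge4$ the failure is drastic. Under almost every law, a procedure that reaches ambiguity $O(\sqrt{\log n/n})$ excludes the truth from some time on, almost surely. This holds however the stickiness and the updating times are chosen.

The reason is that a DIPK update does not change the position of the empirical distribution \textit{relative to} the credal set. That position performs a random walk in dimension $m-1$, and the agent controls only its speed. The three cases correspond to walks on the line, in the plane, and in higher dimension.

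\subsection{Structure of the paper}
Section \ref{literature} reviews earlier work, and Section \ref{setting} sets up the problem. Section \ref{fixed} treats stickiness that is fixed in advance. Section \ref{adaptive} contains the main theorem, with the lower bounds and the rules that match them. Section \ref{behavior} draws consequences for contraction and sure loss. Section \ref{examples} revisits the two examples of \cite{cg}, and Section \ref{concl} concludes. The proofs are collected in Appendix \ref{proofs}.

\section{Related literature}\label{literature}
Probability kinematics goes back to Jeffrey \cite{jeffrey}, and successive updates are studied in \cite{dz}. The work closest to ours is \cite{cg}, which defines DIPK, studies its convergence, and gives one-step sufficient conditions for contraction, dilation and sure loss, following \cite{gm}. Later work develops an ergodic theory for the DIPK limit \cite{cm}, studies which updating rules can narrow probability intervals \cite{cs}, and proves fixed point and convergence theorems for general maps of credal sets \cite{cccm}. We know of no earlier upper or lower bound on the ambiguity that DIPK needs in order to cover the truth.

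Frequentist statistics supplies the benchmarks. Confidence regions of width $O(n^{-1/2})$ can be computed recursively when their center is free to move \cite{bcc}. Confidence sequences cover the truth at all times simultaneously with width $O(\sqrt{\log\log n/n})$ \cite{dr,hrms}. Our lower bounds for $m\geq3$ exceed both widths, although we ask for coverage at only one time at once. They therefore reflect the updating mechanism and not a lack of information. A factor close to $\sqrt{\log n}$ also occurs in confidence sequences built from weighted averages \cite{cwr,wr}, where it comes from the sum of the squared weights. Our result on fixed stickiness has the same origin.

Several ideas in the proofs are borrowed. A link between statistical dimension effects and recurrence was found by Brown \cite{brown}, for admissibility. Averaging over the parameter to confine superefficiency to a null set is due to Le Cam \cite{lecam}. Power and logarithmic Lyapunov functions are classical tools for recurrence \cite{lamperti}. Moving slowly near a target and quickly far from it is a familiar strategy for controlled walks on the line \cite{alexander,gpz}. In our problem the speed is unbounded and can be raised at once, but it can be lowered only gradually. In the plane this constraint produces the factor $\log\log n$. Finally, the martingale step in the proof of Theorem \ref{sureloss} is a variant of a theorem of Gundy \cite{gundy}, and Lemma \ref{weak} is a standard weak-type inequality, see \cite{burkholder}. We prove both for completeness.

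\section{Coverage under DIPK}\label{setting}
Let $\Omega$ be at most countable and let $X$ map $\Omega$ onto $\X=\{1,\dots,m\}$, with $m\ge2$. Put $d=m-1$. We identify $A\subset\X$ with the observable event $X^{-1}(A)$. Let $\Delta$ be the simplex of laws on $\X$ and $\Delta^\circ$ its interior. Interiors, volumes and ``almost every $\theta$'' refer to the affine hull of $\Delta$, and $|\cdot|$ is the Euclidean norm.

Under $\PP_\theta$, the data $x_1,x_2,\dots$ are i.i.d.\ with law $\theta\in\Delta^\circ$. Let $\F_n=\sigma(x_1,\dots,x_n)$, let $e_n\in\Delta$ be the empirical distribution, and let $\tau$ be the first time at which all $m$ values have appeared.

At time $n$, the preimages of the observed values and the remainder of $\Omega$ form a partition $\mathcal E_n$. The update in \cite[Sections 3--5]{cg} replaces a probability $P$ by
\begin{equation}\label{dpk}
\sum_{\emptyset\ne E\in\mathcal E_n}P(\,\cdot\mid E)\left[\beta_nP(E)+(1-\beta_n)P_n^{emp}(E)\right].
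\end{equation}
Here $P_n^{emp}$ depends only on the data, and it equals $e_n$ for $n\geq\tau$.

A \textit{rule} is a sequence of functions $\beta_n=\beta_n(x_1,\dots,x_n)\in(0,1]$, and a \textit{schedule} is a rule that ignores the data.\footnote{The value $0$ is also allowed in \cite{cg}. It makes the probability of an observed value precise forever, and equal to one of countably many numbers. For almost every $\theta$ this excludes coverage at all later times, so nothing is lost by omitting it.} Taking $\beta_n=1$ leaves the beliefs unchanged. Hence schedules include the batch updates of \cite{cg}, and rules include batches whose sizes depend on the data.

DIPK starts from a convex set of strictly positive priors, compact in total variation. It applies \eqref{dpk} to the extreme points and then takes the convex hull, or the core of the lower envelope. Let $\lP_n$ and $\uP_n$ be the resulting lower and upper probabilities. Passing to extreme points, to the hull or to the core does not change the lower envelope. So under either convention, and also if every element is updated,
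\begin{equation}\label{recursion}
\lP_n(A)=\beta_n\lP_{n-1}(A)+(1-\beta_n)e_n(A),\qquad A\subset\X,\quad n\ge\tau.
\end{equation}
Define
$$\M_n:=\{p\in\Delta:p(A)\ge\lP_n(A)\text{ for all }A\subset\X\},\qquad W_n:=\max_{A\subset\X}\left[\uP_n(A)-\lP_n(A)\right].$$
The beliefs cover the truth at time $n$ if $\theta\in\M_n$. We assume throughout that $\M_0$ has nonempty interior, and we fix a compact set $\Theta$ of positive volume in that interior. Since $\beta_n>0$, the update \eqref{dpk} acts injectively on laws of $X$, so $W_n>0$ for all $n$.

\begin{definition}\label{attainable}
A \textit{rate} is a positive nonincreasing sequence $(\rho_n)$ such that $\phi_n:=\sqrt n\rho_n$ is nondecreasing. A rule \textit{attains} it \textit{at level} $1-\alpha$ if, for every $\theta\in\Theta$,
\begin{enumerate}
\item[(a)] $\PP_\theta$-almost surely, $W_n\le\rho_n$ for all large $n$;
\item[(b)] $\liminf_n\PP_\theta(\theta\in\M_n)\ge1-\alpha$.
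\end{enumerate}
The rate is \textit{attainable} if, for each $\alpha\in(0,1)$, some rule attains it at level $1-\alpha$.
\end{definition}

We work in coordinates attached to the moving set. Choose a point $\pi_{\tau-1}\in\M_{\tau-1}$, and for $n\geq\tau$ let $\pi_n=\beta_n\pi_{n-1}+(1-\beta_n)e_n$. For $n\ge\tau-1$ put
$$Y_n:=\frac{e_n-\pi_n}{W_n},\qquad Z_n:=\frac{\theta-\pi_n}{W_n},\qquad a_n:=\frac1{\sqrt nW_n},\qquad \K:=\frac{\M_{\tau-1}-\pi_{\tau-1}}{W_{\tau-1}}.$$

\begin{lemma}\label{frame}
The set $\K$ lies in the ball of radius $2$ about the origin, and $\M_n=\pi_n+W_n\K$ for $n\ge\tau-1$. For $n\geq\tau$ we have $W_n=\beta_nW_{n-1}$ and
\begin{gather}
Y_n=\frac{e_n-\pi_{n-1}}{W_{n-1}},\qquad Y_{n+1}=Y_n+\frac{e_{n+1}-e_n}{W_n},\label{walk}\\
Z_n=Y_n+\frac{\theta-e_n}{W_n},\qquad Z_{n-1}=Y_n+\frac{\theta-e_n}{W_{n-1}}.\label{truth}
\end{gather}
\end{lemma}

Thus coverage means $Z_n\in\K$. By \eqref{walk}, the agent affects the length of the steps of $Y_n$ but not their direction. We call $a_n$ the \textit{speed}. The $n$th step has variance of order $a_n^2/n=(nW_n)^{-2}$, so the total variance is infinite on the event
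$$\mathcal D:=\Big\{\sum_n(nW_n)^{-2}=\infty\Big\}.$$

\section{Stickiness fixed in advance}\label{fixed}
For schedules, one series decides the question for every $m\geq2$.

\begin{theorem}\label{schedules}
\begin{enumerate}
\item[(i)] Consider a schedule, and let $w_n=\beta_1\cdots\beta_n$. If $\sum_n(nw_n)^{-2}=\infty$, then $\PP_\theta(\theta\in\M_n)\to0$ for every $\theta\in\Delta^\circ$.
\item[(ii)] Let $(\rho_n)$ be a rate with $\sum_n(n\rho_n)^{-2}<\infty$, and let $\alpha\in(0,1)$. Some schedule satisfies {\rm(a)} and, for every $\theta\in\Theta$,
$$\PP_\theta\left(\theta\in\M_n\subset\M_{n-1}\text{ for all }n\ge1\right)\ge1-\alpha.$$
\end{enumerate}
In particular, a rate is attainable by schedules if and only if $\sum_n(n\rho_n)^{-2}<\infty$.
\end{theorem}

\begin{remark}\label{source}
Suppose that updates occur at fixed times $n_1<n_2<\cdots$. The convergence results of \cite{cg} assume $\beta_{n_t}\to0$. If $n_{t+1}/n_t$ is bounded, this forces $n_tw_{n_t}\to0$. The confidence index schedule proposed in \cite[Section 5]{cg} has $w_{n_t}=C_0/(C_0+n_t)$, where $C_0$ is the prior sample size, so $n_tw_{n_t}\le C_0$ whatever the batch sizes. In both cases the series diverges, and the probability of coverage tends to zero for every $\theta\in\Delta^\circ$.
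\end{remark}

\section{Stickiness chosen from the data}\label{adaptive}
An agent who watches $Y_n$ can raise the speed when $Y_n$ is outside $\K$, in the hope of an early return. Our main result says exactly how much can be gained by this or any other use of the data.

\begin{theorem}\label{main}
A rate $(\rho_n)$ is attainable, in the sense of Definition \ref{attainable}, if and only if
$$\begin{cases}
\sqrt n\rho_n\to\infty&\text{when }m=2,\\
\sqrt n\rho_n/(\log n\log\log n)^{1/4}\to\infty&\text{when }m=3,\\
\sum_n(n\rho_n)^{-2}<\infty&\text{when }m\ge4.
\end{cases}$$
\end{theorem}

\subsection{Lower bounds}
With at least four values the walk is transient, and the truth is lost for good.

\begin{proposition}\label{transient}
Let $m\ge4$ and fix any rule. For almost every $\theta$, $\PP_\theta$-almost surely on $\mathcal D$,
$$\frac1{W_n}\min_{p\in\M_n}|\theta-p|\longrightarrow\infty.$$
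In particular, $\theta\notin\M_n$ for all large $n$.
\end{proposition}

With two or three values we obtain a bound at each confidence level. The case $m=2$ is the classical limit for interval estimation and does not use the form of DIPK.

\begin{proposition}\label{recurrent}
Let $\ell_n=1$ if $m=2$, and $\ell_n=(\log n\log\log n)^{1/4}$ if $m=3$. There is a function $\kappa:(0,1)\to(0,\infty)$, depending only on $\Theta$, with $\kappa(\alpha)\to\infty$ as $\alpha\to0$, such that the following holds. If some rule attains the rate $(\rho_n)$ at level $1-\alpha$, then
$$\liminf_n\sqrt n\rho_n/\ell_n\ge\kappa(\alpha).$$
\end{proposition}

\begin{remark}
Here is a heuristic for the case $m=3$, which the proofs do not use. Measure time by $k=\log n$. Far from $\K$, the agent would like a speed proportional to $|Y_n|$. But lost ambiguity cannot be regained, so the speed falls only by waiting. To be able to slow down in time, the agent must keep it below about $|Y_n|/\sqrt{\log k}$. Then $\log|Y_n|$ is a martingale with variance about $1/\log k$ per unit of time, and there are about $\sqrt{k/\log k}$ visits to $\K$ by time $k$. Each visit lasts about $\phi_n^2$. The visits fill most of the time only if $\phi_n^2\gg\sqrt{k\log k}$.
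\end{remark}

\subsection{Rules that match the bounds}\label{rules}
Let $m\in\{2,3\}$, and let $(\rho_n)$ satisfy the corresponding condition of Theorem \ref{main}. In this construction we drop the last coordinate, so that all vectors lie in $\mathbb R^d$. Fix a sufficiently small absolute constant $\epsilon\in(0,1/100]$.

We first choose a target speed $h_k(y)$ for $k\ge2$. If $m=2$, let
$$b_k=\sqrt2/\phi_{2^k},\qquad h_k(y)=\max\{b_k,\epsilon|y|\}.$$
If $m=3$, define $q_k>0$ by $q_k^2=\sqrt2(k\log k)^{1/4}/\phi_{2^k}$, so that $q_k\to0$. Let
$$r_k=\sup_{j\ge2}q_j\min\Big\{1,\frac{\log j}{\log k}\Big\},\qquad b_k=\frac{r_k^2}{(k\log k)^{1/4}},\qquad h_k(y)=b_k+\frac{\epsilon\,(|y|-2r_k)^+}{\sqrt{\log k}}.$$
Then $r_k\ge q_k$, $r_k\downarrow0$, and $r_k\log k$ is nondecreasing.

Fix an interior point $\pi$ of $\M_0$ and a large integer $k_0$. Let $k_*$ be the first $k\ge k_0$ with $2^k\ge\tau$. The rule updates only at the times $2^k$ with $k\ge k_*$. Put $\xi_k=2^{k/2}(e_{2^{k+1}}-e_{2^k})$, and let $[\,\cdot\,]_k$ round each coordinate toward zero to a multiple of $2^{-k/8}$. Starting from $y_{k_*}=(e_{2^{k_*}}-\pi)/W_0$ and $s_{k_*-1}=2^{-(k_*-1)/2}/W_0$, set
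\begin{equation}\label{rule}
s_k=\max\Big\{\frac{s_{k-1}}{\sqrt2},\ \min\{h_k(y_k),2^{k/16}\}\Big\},\qquad \beta_{2^k}=\frac{s_{k-1}}{\sqrt2s_k},\qquad y_{k+1}=y_k+s_k[\xi_k]_k.
\end{equation}
Here $s_k$ is the speed at time $2^k$, and $y_k$ is a rounded copy of $Y_{2^k}$. The rounding allows an exact comparison with a walk driven by Gaussian variables.

\begin{proposition}\label{construction}
Let $m\in\{2,3\}$ and let the rate $(\rho_n)$ satisfy the condition of Theorem \ref{main}. If $k_0$ is large enough, the rule \eqref{rule} has $W_n\le\rho_n$ for all $n\ge2^{k_*}$, and
$$\PP_\theta(\theta\in\M_n)\longrightarrow1\qquad\text{for every }\theta\in\Delta^\circ.$$
\end{proposition}

This is more than attainability. One rule serves all confidence levels, and it recovers even a law that lies outside the prior set.

\section{Contraction and sure loss}\label{behavior}
The gain for $m\le3$ concerns coverage at a given large time. It does not extend to coverage at all large times.

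\begin{theorem}\label{sureloss}
Let $m\ge2$ and fix any rule. For almost every $\theta$, the following holds $\PP_\theta$-almost surely on $\mathcal D$. For every nonempty proper subset $A$ of $\X$, each of the inequalities
$$\uP_n(A)<\theta(A),\qquad\lP_n(A)>\theta(A)$$
holds for infinitely many $n$.
\end{theorem}

In that case there are arbitrarily late times $n<n'$ with $\lP_{n'}(A)>\uP_n(A)$. This is the sure loss of \cite[Section 8]{cg}, between times that need not be consecutive.

A sequence of updates contracts for $A$, in the sense of \cite{cg}, if the intervals $[\lP_n(A),\uP_n(A)]$ are nested and not all equal. By Theorem \ref{sureloss}, for almost every $\theta$, contraction for a nontrivial observable event almost surely forces $\sum_n(nW_n)^{-2}<\infty$. By Theorem \ref{schedules}(ii), every rate that passes this test is compatible with contraction for all such events, with probability at least $1-\alpha$ on $\Theta$.

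\begin{remark}
Theorem \ref{sureloss} cannot be extended to every $\theta$. Let $m=2$ and $\theta=(1/2,1/2)\in\M_0$. Take $\beta_n=e^{-n}$ when $e_n=\theta$, and $\beta_n=1$ otherwise. Then $\theta$ is always covered, while $\PP_\theta(\mathcal D)=1$ by the recurrence of simple random walk.
\end{remark}

\section{Two examples}\label{examples}
We apply the results to the settings of \cite[Section 9]{cg}, treating the observations as i.i.d.

\subsection{Recording a soccer match}
In the soccer example, $X$ records whether a team avoids defeat, so $m=2$. The prior probability of a defeat lies in $[0.21,0.31]$, and the stickiness is $1/\log(n+1)$. If this update is repeated after every further match, the probability of coverage tends to zero by Remark \ref{source}. The same happens under any schedule with $W_n=O(\sqrt{\log n/n})$. The rule \eqref{rule}, in contrast, has coverage tending to one with ambiguity $O(n^{-1/2}\log\log n)$.

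If $X$ also distinguishes wins from draws, then $m=3$. That rate is no longer attainable, and neither is $n^{-1/2}(\log n)^{1/4}$. The rate $n^{-1/2}(\log n)^{1/3}$ is attainable.

\subsection{Counting successful operations}
In the surgical example, $X$ counts the successes in three operations, so $m=4$. Suppose that the agent holds imprecise beliefs and uses any rule with $W_n=O(\sqrt{\log n/n})$. By Proposition \ref{transient}, for almost every law on the four counts, the error eventually exceeds every fixed multiple of the reported ambiguity, almost surely. If $X$ counted the successes in two operations, the same ambiguity would be compatible with coverage tending to one.

\section{Conclusion}\label{concl}
For i.i.d.\ observations with finitely many values, we characterized the rates at which DIPK can reduce ambiguity while covering the truth. Stickiness fixed in advance costs more than a factor $\sqrt{\log n}$ over ordinary confidence regions. Choosing it from the data removes this cost for two values, reduces it to $(\log n\log\log n)^{1/4}$ for three, and does not help for four or more.

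The results are asymptotic, and we have not sought the best constant at a given confidence level. We have also not treated observables with infinitely many values, for which the attainable rates should depend on the tail of the law.

\appendix
\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{frame}]
Let $n\geq\tau$. By \eqref{recursion}, $p\in\M_n$ if and only if $(p-(1-\beta_n)e_n)/\beta_n\in\M_{n-1}$. Also $W_n=\beta_nW_{n-1}$, since $\uP_n(A)=1-\lP_n(A^c)$. Induction gives $\M_n=\pi_n+W_n\K$. Two elements of $\M_{\tau-1}$ are at $\ell^1$ distance at most $2W_{\tau-1}$, which bounds $\K$. Finally, $e_n-\pi_n=\beta_n(e_n-\pi_{n-1})$. This gives the first identity in \eqref{walk}, and the others follow by subtraction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{schedules}]
(i) Condition on the first $N$ observations, and assume that they include all values. It suffices to show that the conditional probability of $|Z_n|\le2$ tends to zero. For $n\ge N$, $W_n$ is now a fixed positive multiple of $w_n$. By \eqref{truth},
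$$Z_s-Z_{s-1}=(W_s^{-1}-W_{s-1}^{-1})(\theta-e_s).$$
So the first coordinate of $Z_n$ is a nonrandom number minus $\sum_{i=N+1}^n\gamma_{i,n}\mathbb I(x_i=1)$, where
$$\gamma_{i,n}=\sum_{s=i}^n\frac{W_s^{-1}-W_{s-1}^{-1}}s.$$
As $n\to\infty$, $\gamma_{i,n}$ increases to a limit $\gamma_i$. These limits are either all finite or all infinite. Moreover,
$$\sum_{i=N+1}^n\gamma_i\ge\sum_{s=N+1}^n\frac{s-N}s(W_s^{-1}-W_{s-1}^{-1})\ge\frac{W_n^{-1}-W_N^{-1}}{N+1}.$$
Hardy's inequality $\sum_n(n^{-1}\sum_{N<i\le n}\gamma_i)^2\le4\sum_i\gamma_i^2$ now gives $\sum_i\gamma_i^2=\infty$. Hence $\sum_i\min\{\gamma_{i,n},1\}^2\to\infty$.

Write $\mathcal Q(V,l)=\sup_x\Pr(x\le V\le x+l)$. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{petrov} states that, for independent $V_i$ and $0<l_i\le l$,
$$\mathcal Q\Big(\sum_iV_i,l\Big)\le Cl\Big(\sum_il_i^2[1-\mathcal Q(V_i,l_i)]\Big)^{-1/2}$$
with an absolute constant $C$. Apply it to the nonzero terms $V_i=\gamma_{i,n}\mathbb I(x_i=1)$, with $l=4$ and $l_i=\min\{\gamma_{i,n},1\}/2$. Since $1-\mathcal Q(V_i,l_i)=\min\{\theta_1,1-\theta_1\}$, the bound tends to zero.

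(ii) Put $\rho'_n=\rho_n(\sum_{s\ge n}(s\rho_s)^{-2})^{1/4}$. This sequence is decreasing and is $o(\rho_n)$. Also $\sum_n(n\rho_n')^{-2}<\infty$, because a convergent positive series still converges when each term is divided by the square root of its tail. For a large $N$, take
$$\beta_n=1\ \ (n<N),\qquad\beta_N=\rho'_N/W_0,\qquad\beta_n=\rho'_n/\rho'_{n-1}\ \ (n>N).$$
Then $W_n=O(\rho_n')$ almost surely, which gives (a).

Fix $\pi\in\M_0$. On $\{\tau\le N\}$ we may take $\pi_{\tau-1}=\pi$, and then
$$\K=\frac{\M_0-\pi}{W_0},\qquad Y_n=\frac{e_N-\pi}{W_0}+S_n,\qquad S_n:=\sum_{s=N}^{n-1}\frac{e_{s+1}-e_s}{\rho_s'}\qquad(n\geq N).$$
Under $\PP_\theta$, $(e_s)$ is a reverse martingale, and $|e_{s+1}-e_s|^2\le2/s^2$. So for fixed $L$, the process $S_L-S_n$ is a martingale as $n$ decreases from $L$ to $N$. Doob's inequality and monotone convergence give
$$\EE_\theta\sup_{n\ge N}|S_n|^2\le32\sum_{s\ge N}(s\rho_s')^{-2}.$$
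As $N\to\infty$, this bound, $\EE_\theta|e_N-\theta|^2$ and $\PP_\theta(\tau>N)$ tend to zero uniformly on $\Theta$. The set $(\Theta-\pi)/W_0$ is compact and lies in the interior of $(\M_0-\pi)/W_0$. So for large $N$, with probability at least $1-\alpha$, we have $\tau\leq N$ and $Y_n\in\K$ for all $n\ge N$.

By \eqref{walk}, this means $e_n\in\M_{n-1}$ for all $n\geq N$. By convexity the sets are then nested. Each is closed and contains $e_s$ for all large $s$, so it contains $\theta$ almost surely.

For the last assertion, note that (a) forces $w_n=O(\rho_n)$ for a schedule. So (i) gives necessity and (ii) gives sufficiency.
\end{proof}

For the lower bounds, let $\PP$ be the joint law of a uniformly distributed $\theta\in\Delta$ and of the data. By Fubini's theorem, a $\PP$-null event is $\PP_\theta$-null for almost every $\theta$. Since $\theta=\lim_ne_n$, L\'evy's zero-one law applies to events that involve $\theta$.

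Fix $\delta>0$. Call a time $n$ \textit{good} if $\min_je_{n,j}\ge\delta$ and $n\ge n_0$, where $n_0=n_0(m,\delta)$ is large. In the next three proofs, constants may depend on $m$ and $\delta$, but not on the rule. For $n\ge\tau$ put
$$U_n=\sqrt n(\theta-e_n),\qquad R_n=\sum_{j=1}^m\frac{Y_{n,j}^2}{e_{n,j}},\qquad v_n=1+\frac{a_n^2}4,\qquad T_n=R_n+v_n.$$
At good times, $|Y_n|^2\le R_n\le|Y_n|^2/\delta$. Let $a_n^-=1/(\sqrt nW_{n-1})\le a_n$ be the speed just before the $n$th update. Define $v_n^-$ and $T_n^-$ with $a_n^-$ in place of $a_n$.

\begin{lemma}\label{drift}
The following statements hold at every good time $n$.
\begin{enumerate}
\item[(i)] Given $\F_n$, the density of $U_n$ on the hyperplane $\sum_ju_j=0$ is at most $Ce^{-|u|^2/2}$. For $r\ge1$, we have $\PP(|Z_n|\le r\mid\F_n)\le C_rT_n^{-d/2}$.
\item[(ii)] We have $T_{n+1}^-\ge T_n/2$. Let $\Phi(R,v)$ be a $C^3$ function on $[0,\infty)\times[1,\infty)$ with
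\begin{equation}\label{symbol}
|\partial_R^i\partial_v^j\Phi|\le\Lambda(R+v)^{-i}v^{-j},\qquad1\le i+j\le3.
\end{equation}
Put $\mathcal L\Phi=d\,\Phi_R+2R\,\Phi_{RR}-\Phi_v/4$. Then
$$\EE[\Phi(R_{n+1},v_{n+1}^-)\mid\F_n]-\Phi(R_n,v_n)=\frac{a_n^2}n\mathcal L\Phi(R_n,v_n)+O(\Lambda n^{-3/2}).$$
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $n$ where possible.

(i) The posterior density of $\theta$, in its first $d$ coordinates, is
$$\frac{(n+d)!}{\prod_j(ne_j)!}\prod_j\theta_j^{ne_j}.$$
By Stirling's formula, its value at $\theta=e_n$ is at most $Cn^{d/2}$. By Pinsker's inequality, its value at $\theta$ is at most $\exp(-n|\theta-e_n|^2/2)$ times that value. This gives the density bound.

By \eqref{truth}, $Z=Y+aU$. If $|Y|<2r$, the conditional probability of $|Z|\le r$ is at most $\min\{1,C_ra^{-d}\}$. If $|Y|\ge2r$, it is at most $C_ra^{-d}\exp(-|Y|^2/(8a^2))\le C_r'(a+|Y|)^{-d}$. In each case the bound is at most a constant times $T^{-d/2}$.

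(ii) Let $J=x_{n+1}$, $D_j=\mathbb I(J=j)-e_j$, and $t=1/((n+1)W_n)$. Then $t^2=a^2/n+O(a^2/n^2)$, and
$$Y_{n+1,j}=Y_j+tD_j,\qquad\frac1{e_{n+1,j}}=\frac1{e_j}-\frac{D_j}{ne_j^2}+O(n^{-2}).$$
Using $\sum_jY_j=0$, we obtain
$$R_{n+1}-R=2t\frac{Y_J}{e_J}+t^2\Big(\frac1{e_J}-1\Big)-\frac1n\sum_j\frac{Y_j^2D_j}{e_j^2}+O(Tn^{-3/2}).$$
Now $\PP(J=j\mid\F_n)=(ne_j+1)/(n+m)=e_j+O(1/n)$. Therefore
\begin{align*}
|R_{n+1}-R|&\le CTn^{-1/2},\\
\EE[R_{n+1}-R\mid\F_n]&=da^2/n+O(Tn^{-3/2}),\\
\EE[(R_{n+1}-R)^2\mid\F_n]&=4Ra^2/n+O(T^2n^{-3/2}).
\end{align*}
Also $v_{n+1}^--v=-a^2/(4(n+1))$, which is at most $v/n$ in absolute value. For large $n_0$, both $R+v$ and $v$ therefore stay above half their initial values along the segment from $(R,v)$ to $(R_{n+1},v_{n+1}^-)$. Expand $\Phi$ to second order along this segment. By \eqref{symbol}, the terms in $\Phi_{Rv}$ and $\Phi_{vv}$ and the remainder are $O(\Lambda n^{-3/2})$. The other three terms give the formula.
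\end{proof}

\begin{proof}[Proof of Proposition \ref{transient}]
By Lemma \ref{frame}, it suffices to show that $|Z_n|\to\infty$ $\PP$-almost surely on $\mathcal D$. Fix $\delta$ and $N\ge n_0$, and let $\nu$ be the first time $n\ge N$ that is not good. Countably many events of the form $\{\nu=\infty\}$ exhaust the space up to a null set. So we may argue on $\mathcal D':=\mathcal D\cap\{\nu=\infty\}$. The processes below are considered on $\{\nu>N\}$.

\textit{Step 1: $T_n$ tends to infinity.} The function $\Phi=(R+v)^{-1/4}$ satisfies \eqref{symbol} with an absolute constant. Since $d\ge3$,
$$\mathcal L\Phi=(R+v)^{-5/4}\Big(-\frac d4+\frac1{16}+\frac58\,\frac R{R+v}\Big)\le-\frac1{16}(R+v)^{-5/4}.$$
Write $\Phi_n=T_n^{-1/4}$ and $\Phi_n^-=(T_n^-)^{-1/4}$, so that $0\le\Phi_n\le\Phi_n^-\le1$. By Lemma \ref{drift}(ii), $\Phi_{n\wedge\nu}+C\sum_{s\ge n}s^{-3/2}$ is a nonnegative supermartingale, and summing the drift inequality gives
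\begin{equation}\label{budget}
\EE\sum_{N\le n<\nu}\left[\frac{T_n^{-5/4}}{16(nW_n)^2}+\Phi_{n+1}^--\Phi_{n+1}\right]<\infty.
\end{equation}
On $\mathcal D'$ the sequence $\Phi_n$ converges, and \eqref{budget} forces the limit to be zero. Hence $T_n\to\infty$ and $T_n^-\to\infty$ there.

\textit{Step 2: $Z_n$ enters a given ball only finitely often.} Fix $r\ge1$, and let $I_n$ be the event that $N<n<\nu$ and $|Z_{n-1}|>r\ge|Z_n|$. By \eqref{truth},
$$Z_{n-1}=Y_n+a_n^-U_n,\qquad Z_n=Y_n+a_nU_n.$$
Both points lie on one ray from $Y_n$, with $Z_n$ the farther. So by convexity of the ball, $I_n$ requires $|Y_n|>r$. In that case, the directions $\omega$ whose rays meet the ball have spherical measure at most $C(r/|Y_n|)^{d-1}$. Such a ray first meets the ball at a distance $t(\omega)\in[|Y_n|-r,|Y_n|]$. The event $I_n$ requires $U_n=t(\omega)\omega/b$ for some such $\omega$ and some $b\in(a_n^-,a_n]$. Polar coordinates and Lemma \ref{drift}(i) give
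$$\PP(I_n\mid\F_n)\le C_r\int_{a_n^-}^{a_n}|Y_n|\,b^{-d-1}\exp\Big(-\frac{(|Y_n|-r)^2}{2b^2}\Big)\,\mathrm db.$$

On $\mathcal D'$ we have $|Y_n|+a_n^-\ge4r$ for large $n$, so $b+|Y_n|-r\ge\frac34(b+|Y_n|)$. Since $e^{-x^2/2}\le C(1+x)^{-d-2}$ for $x\ge0$, the integrand is then at most
$$Cb\,(b+|Y_n|)^{-d-1}\le C'b\,(1+R_n+b^2/4)^{-5/4}.$$
Integration gives $\PP(I_n\mid\F_n)\le C_r'(\Phi_n^--\Phi_n)$. By \eqref{budget}, these conditional probabilities are summable on $\mathcal D'$. For every $B>0$,
$$\EE\sum_n\mathbb I(I_n)\,\mathbb I\Big(\sum_{s\le n}\PP(I_s\mid\F_s)\le B\Big)\le B,$$
because the second indicator is $\F_n$-measurable. Hence only finitely many $I_n$ occur on $\mathcal D'$.

\textit{Step 3: $Z_n$ ends up outside the ball.} By Step 2, on $\mathcal D'$ the sequence $Z_n$ is eventually inside the ball or eventually outside it. Let $F$ be the event that $\tau\le N'$ and $|Z_n|\le r$ for all $n\ge N'$. On $\mathcal D'$, Lemma \ref{drift}(i) gives $\PP(F\mid\F_n)\le C_rT_n^{-d/2}\to0$. By L\'evy's zero-one law, $\PP(F\cap\mathcal D')=0$. Taking the union over all positive integers $N'$ and $r$ completes the proof.
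\end{proof}

\begin{proof}[Proof of Proposition \ref{recurrent}]
Choose $\delta$ so that $\min_j\theta_j\ge2\delta$ on $\Theta$, and let $G=\{\theta\in\Theta\}$. By Fatou's lemma,
\begin{equation}\label{fatou}
\liminf_n\PP(\theta\in\M_n\mid G)\ge1-\alpha.
\end{equation}
Suppose that $\phi_L\le K\ell_L$ for all $L$ in an infinite set, where $0<K<\infty$. We bound $K$ from below. All limits in $L$ are taken along that set.

\textit{The case $m=2$.} The posterior law of $\sqrt n(\theta_1-e_{n,1})$ converges almost surely to $N(0,\theta_1\theta_2)$, uniformly over intervals, by the normal approximation to the beta law. On $G$ we have $\theta_1\theta_2\ge\delta$, and $W_L\le K/\sqrt L$ for large $L$. So, with $g$ standard normal,
$$\limsup_L\PP(\theta\in\M_L\mid\F_L)\le\Pr\big(|g|\le K/(2\sqrt\delta)\big)\quad\text{almost surely on }G.$$
Since $\PP(G\mid\F_L)\to\mathbb I(G)$ in $L^1$, \eqref{fatou} yields $1-\alpha\le\Pr(|g|\le K/(2\sqrt\delta))$. This proves the claim for $m=2$. From now on $m=3$.

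\textit{Step 1: a test function.} Write $u=R/v$ and define
$$\psi(u)=\int_0^u\frac{1-e^{-s/2}}s\,\mathrm ds,\qquad H(R,v)=\log v+\psi(u).$$
Then $0\le H\le R+v$, and differentiation gives
$$H_v=2H_R+2RH_{RR}=\frac{e^{-u/2}}v,\qquad RH_R^2=\frac{(1-e^{-u/2})^2}{uv}\le\frac{\min\{1,1/u\}}v.$$
The function $H$ satisfies \eqref{symbol} with an absolute constant. For $j\ge1$ this follows from the formula for $H_v$, and for $j=0$ from $\psi'(u)=\int_0^{1/2}e^{-su}\,\mathrm ds$.

For $0<\lambda\le1/64$, let $\Phi=1-e^{-\lambda H}$. It takes values in $[0,1]$, increases in $v$, and satisfies \eqref{symbol} with $\Lambda=C\lambda$. Since $d=2$,
$$\mathcal L\Phi\ge\frac{\lambda e^{-\lambda H}}v\Big(\frac34e^{-u/2}-2\lambda\min\{1,1/u\}\Big).$$
If $u\le\log(1/\lambda)$, then $2\lambda\le\sqrt\lambda/4\le e^{-u/2}/4$. Otherwise $2\lambda/u\le2\lambda/\log(1/\lambda)$. As $a^2\le4v$ when $v=1+a^2/4$, we conclude that
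\begin{equation}\label{planar}
a^2\mathcal L\Phi\ge\frac{\lambda a^2}{2v}e^{-\lambda H-u/2}-\frac{8\lambda^2}{\log(1/\lambda)}.
\end{equation}

\textit{Step 2: coverage forces $T_n$ to be small with positive probability.} For $N\ge n_0$, let $\nu$ be the first $n\ge N$ that is not good or has $W_n>\rho_n$. Let
$$D=\{\PP(G\mid\F_N)>1/2,\ \nu>N\}\in\F_N,\qquad\PP'=\PP(\,\cdot\mid D).$$
As $N\to\infty$, we have $\PP(\nu<\infty\mid G)\to0$ by (a) and the strong law. L\'evy's zero-one law then gives $\PP(D\triangle G)\to0$. Put $p=(1-\alpha)^2<1-\alpha$. By \eqref{fatou}, we can fix $N$ so that
$$\PP'(\nu>n,\ \theta\in\M_n)\ge p\quad\text{for all large }n.$$
On $\{\nu>n\}$, Lemmas \ref{frame} and \ref{drift}(i) give $\PP'(\theta\in\M_n\mid\F_n)\le C_2/T_n$. Put $T_*=2C_2/p$ and $B_n=\{\nu>n,\ T_n\le T_*\}$. For large $n$ we get $p\le\PP'(B_n)+\frac p2(1-\PP'(B_n))$, that is,
\begin{equation}\label{often}
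\PP'(B_n)\ge x:=\frac p{2-p}.
\end{equation}

\textit{Step 3: summing the drift.} Write $\Phi_n=\Phi(R_n,v_n)$, and let $c_*=e^{-2T_*}/(2T_*)$. On $B_n$, with $N\le n\le L$, we have $\Phi_n\le\lambda T_*$ and $a_n\ge1/\phi_n\ge1/\phi_L$. So the first term on the right of \eqref{planar} is at least $c_*\lambda/\phi_L^2$ on $B_n$, and it is nonnegative everywhere. An update can only increase $\Phi$. Lemma \ref{drift}(ii) and \eqref{often} therefore give, for large $L$,
$$1-x+\lambda T_*\ \ge\ \EE'\Phi_{L\wedge\nu}\ \ge\ \sum_{n=N}^{L-1}\frac1n\left[\frac{c_*\lambda}{\phi_L^2}\PP'(B_n)-\frac{8\lambda^2}{\log(1/\lambda)}\right]-C\lambda.$$
Fix $\eta>0$ and take $\lambda=\eta\sqrt{\log\log L/\log L}$. Then $\log(1/\lambda)\sim\frac12\log\log L$, while $\phi_L^2\le K^2\sqrt{\log L\log\log L}$. Letting $L\to\infty$, we obtain
$$1-x\ge\frac{c_*x\eta}{K^2}-16\eta^2.$$
The choice $\eta=c_*x/(32K^2)$ gives
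$$K^4\ge\frac{c_*^2x^2}{64(1-x)}=:\kappa(\alpha)^4.$$
As $\alpha\to0$, $x$ tends to $1$ and $c_*$ tends to a positive limit. Hence $\kappa(\alpha)\to\infty$.
\end{proof}

The construction for $m=3$ needs one more lemma.

\begin{lemma}\label{weak}
Let $(F_k,\mathcal G_k)_{k\ge0}$ be a nonnegative supermartingale with $|F_{k+1}-F_k|\le1$. Let $V=\sum_k\EE[(F_{k+1}-F_k)^2\mid\mathcal G_k]$. For $u\ge1$, $\Pr(V\ge u^2\mid\mathcal G_0)\le5F_0/u$.
\end{lemma}

\begin{proof}
Condition on $\mathcal G_0$. We may assume $F_0<u$. Stop the process when it first reaches $[u,\infty)$, which happens with probability at most $F_0/u$. The stopped process lies in $[0,u+1]$. On this interval, $x(2u+2-x)$ is nonnegative and nondecreasing, with second derivative $-2$. Hence the sum of the conditional second moments up to the stopping time has expectation at most $F_0(2u+2-F_0)\le4uF_0$. Markov's inequality completes the proof.
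\end{proof}

\begin{proof}[Proof of Proposition \ref{construction}]
\textit{Step 1: deterministic properties.} Take $\pi_{\tau-1}=\pi$. Then $\K=(\M_0-\pi)/W_0$ contains a ball of some radius $2\eta>0$ about the origin. Choose $k_0$ so that $b_k\le1$ for $k\ge k_0$, $2^{-(k_0-1)/2}\le W_0$, and $\sqrt2\sum_{k\ge k_0}2^{-k/16}\le\eta$. By \eqref{rule}, for $k\ge k_*$ we have $\beta_{2^k}\in(0,1]$ and
$$\sqrt2/\phi_{2^k}\le b_k\le s_k\le2^{k/16}.$$
For $2^k\le n<2^{k+1}$ it follows that
$$W_n=2^{-k/2}/s_k\le2^{-(k+1)/2}\phi_{2^k}\le\rho_n.$$
By \eqref{walk}, $Y_{2^{k_*}}=y_{k_*}$ and $Y_{2^{k+1}}=Y_{2^k}+s_k\xi_k$. Summing the rounding errors gives $|Y_{2^k}-y_k|\le\eta$. For the same range of $n$, \eqref{truth} gives
$$Z_n=Z_{2^k}=Y_{2^k}+s_k2^{k/2}(\theta-e_{2^k}).$$
Fix $\theta\in\Delta^\circ$. The vectors $2^{k/2}(\theta-e_{2^k})$ are bounded in probability. So it suffices to show that $(y_k,s_k)\to0$ in $\PP_\theta$-probability.

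\textit{Step 2: passing to Gaussian increments.} We use the multidimensional Koml\'os--Major--Tusn\'ady theorem \cite{zaitsev}. It states that the partial sums of bounded, centered i.i.d.\ vectors can be coupled with a Gaussian random walk of the same covariance, with almost sure error $O(\log n)$. Thus we may assume that $n(e_n-\theta)=B(n)+O(\log n)$. The covariance $\Sigma$ of the steps of $B$ is positive definite and has trace less than $1$. The covariance of $B(n)/n$ with $B(n')/n'$ is $\Sigma/\max\{n,n'\}$. Hence the vectors
$$g_k=2^{k/2}\Big(\frac{B(2^{k+1})}{2^{k+1}}-\frac{B(2^k)}{2^k}\Big)$$
are i.i.d.\ $N(0,\Gamma)$ with $\Gamma=\Sigma/2$. Also $|\xi_k-g_k|=O(k2^{-k/2})$ almost surely.

The probability that a coordinate of $g_k$ is within $2^{-k/4}$ of a multiple of $2^{-k/8}$ is $O(2^{-k/8})$. By the Borel--Cantelli lemma, $[\xi_k]_k=[g_k]_k$ for all large $k$.

Let $\bar s_k=\max\{s_k,1+\epsilon|y_k|\}$. Since $h_k(y)\le1+\epsilon|y|$, we have $\bar s_{k+1}\le\bar s_k(1+\epsilon|g_k|)$ for large $k$. By the strong law,
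$$\limsup_kk^{-1}\log\bar s_k\le\epsilon\,\EE|g_1|\le\epsilon<(\log2)/16.$$
So the cap $2^{k/16}$ is eventually inactive. Almost surely, for all large $k$,
\begin{equation}\label{ideal}
y_{k+1}=y_k+s_k[g_k]_k,\qquad s_{k+1}=\max\{s_k/\sqrt2,\ h_{k+1}(y_{k+1})\}.
\end{equation}

For each $k$, the pair $(y_k,s_k)$ has finitely many possible values. So the process almost surely agrees, from some time on, with one of countably many processes that follow \eqref{ideal} from a \textit{deterministic} time and state. It suffices to show that each of these tends to zero in probability, because finitely many of them account for all but an arbitrarily small probability. The same reduction applies to any other recursion that almost surely holds for all large $k$. Below, conditioning is on the past of $(g_k)$, and constants may depend on $\theta$, the rate and the starting point.

\textit{Step 3: the case $m=2$.} Under \eqref{ideal}, $t_k:=\epsilon y_k/s_k$ lies in $[-1,1]$ after the first step. Let $\chi(x)=\max\{2^{-1/2},|x|\}^{1/2}$. Then
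$$\sqrt{s_{k+1}}\le\sqrt{s_k}\,\chi(t_k+\epsilon[g_k]_k)+\sqrt{b_{k+1}}.$$
The function $\chi$ is even, Lipschitz, and nondecreasing in $|x|$. Moreover $|\chi(1+x)-1-x/2+x^2/8|\le C|x|^3$ for all real $x$, with an absolute constant $C$. Let $g$ be standard normal and $\sigma=\epsilon\sqrt\Gamma\in(0,\epsilon]$. The law of $|t+\sigma g|$ increases stochastically with $|t|$. So for $|t|\le1$,
$$\EE\chi(t+\sigma g)\le\EE\chi(1+\sigma g)\le1-\sigma^2/8+2C\sigma^3\le1-\sigma^2/16,$$
provided that $\epsilon\le1/(32C)$. Rounding changes the expectation by $O(2^{-k/8})$. For large $k$, therefore,
$$\EE\sqrt{s_{k+1}}\le(1-\sigma^2/32)\,\EE\sqrt{s_k}+\sqrt{b_{k+1}}.$$
Since $b_k\to0$, we get $\EE\sqrt{s_k}\to0$. As $|y_k|\le s_k/\epsilon$, this settles $m=2$.

\textit{Step 4: a simpler recursion for $m=3$.} Put $|y|_*=|\Gamma^{-1/2}y|$. There is $\gamma\in(0,1]$ with $\gamma|y|_*\le|y|\le|y|_*$. Let
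$$\tilde g_k=g_k\,\mathbb I\big(|g_k|_*\le2\sqrt{\log k}\big),\qquad\zeta_k=[\tilde g_k]_k.$$
The truncation has probability $k^{-2}$, so it occurs finitely often. We have $|\zeta_k|\le2\sqrt{\log k}$, and $|\zeta_k|_*\le3\sqrt{\log k}$ for large $k$.

The properties of $r_k$ imply $b_{k+1}/b_k\to1$ and $h_{k+1}\ge(1-o(1))h_k$ uniformly. Since $s_k\ge b_k$, the equality $s_k=s_{k-1}/\sqrt2$ cannot hold for all large $k$. Thus $s_k=h_k(y_k)$ infinitely often. The function $h_k$ is Lipschitz with constant $\epsilon/\sqrt{\log k}$. So at a large $k$ with $s_k=h_k(y_k)$,
$$h_{k+1}(y_{k+1})\ge(1-o(1))(1-2\epsilon)s_k>s_k/\sqrt2,$$
and the equality persists. Hence, almost surely for all large $k$, we have $s_k=h_k(y_k)$ and
\begin{equation}\label{chain}
y_{k+1}=y_k+h_k(y_k)\zeta_k.
\end{equation}
It remains to show that \eqref{chain}, started deterministically, tends to zero in probability. Then $h_k(y_k)$ does too. Note that $1+|y_{k+1}|\le2(1+|y_k|)$ for large $k$, so $|y_k|\le C2^k$.

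\textit{Step 5: a supermartingale.} Fix a large horizon $L$, and put $k_1=\lceil L^{1/3}\rceil$ and $r=r_L$. For $k_1\le k\le L$ we have $c/\log L\le r\le r_k\le3r$. Define
$$f(y)=\begin{cases}|y|_*^2/(2r^2),&|y|_*\le r,\\ 1/2+\log(|y|_*/r),&|y|_*>r.\end{cases}$$
In the coordinates $\Gamma^{-1/2}y$, the gradient of $f$ has norm at most $1/\max\{r,|y|_*\}$ and Lipschitz constant $r^{-2}$. In these coordinates $f$ is harmonic where $|y|_*>r$, and $\tilde g_k$ is rotation invariant. For large $L$,
$$3\sqrt{\log k}\,h_k(y)\le\tfrac1{10}\max\{r,|y|_*\}.$$
So one step of \eqref{chain} changes $f$ by at most $1/9$. Replacing $\zeta_k$ by $\tilde g_k$ in that step changes the new value of $f$ by $O(2^{-k/8})$.

Consider the step with $\tilde g_k$. If $|y_k|_*>2r$, the expected change of $f$ is zero by the mean value property. If $|y_k|_*\le2r$, then $h_k(y_k)=b_k$, and the expected change is at most $b_k^2/r^2$. In both cases the true step has conditional expected change at most
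$$\frac{b_k^2}{r^2}+O(2^{-k/8})\le\mu_k:=\frac{Cr^2}{\sqrt{k\log L}}.$$
Hence $F_k=f(y_k)+\sum_{j=k}^{L-1}\mu_j$, for $k_1\le k\le L$, is a nonnegative supermartingale with increments bounded by $1$.

Let $C_0=1/2+\log(12/\gamma)$. If $f(y_k)>C_0$, then $|y_k|>4r_k$, so $h_k(y_k)\ge\epsilon\gamma|y_k|_*/(2\sqrt{\log L})$. With conditional probability bounded away from zero, the component of $\Gamma^{-1/2}\zeta_k$ in the direction of $\Gamma^{-1/2}y_k$ is at least $1$. In that case $f$ increases by at least $c/\sqrt{\log L}$, whereas $\mu_k\le CL^{-1/6}$. So there is a constant $c'>0$ such that, with $\sigma=c'/\sqrt{\log L}$,
\begin{equation}\label{variance}
\EE[(F_{k+1}-F_k)^2\mid g_j,\ j<k]\ge\sigma^2\quad\text{whenever }f(y_k)>C_0.
\end{equation}
Summing the $\mu_j$ also gives
\begin{equation}\label{correction}
0\le F_k-f(y_k)\le Cr^2\sigma(L-k)/\sqrt L.
\end{equation}

\textit{Step 6: the last visit to $\{f\le C_0\}$.} Fix $z\ge1$, and put $l_0=\lceil z^2/\sigma^2\rceil$. Let $k^\dagger$ be the last $k\in[k_1,L]$ with $f(y_k)\le C_0$. There are three cases.

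Suppose first that there is no such $k$. We have $f(y_{k_1})\le CL^{1/3}$. By Lemma \ref{weak}, \eqref{variance} and \eqref{correction}, this case has probability at most
$$\frac{CL^{1/3}+Cr^2\sigma\sqrt L}{\sigma\sqrt{L-k_1}}=o(1).$$

Suppose next that $L-2l\le k^\dagger<L-l$, where $l=2^il_0\le L$ and $i\ge0$. Start $F$ at the first $k\ge\max\{k_1,L-2l\}$ with $f(y_k)\le C_0$, which is a stopping time. Its value there is at most $C_0+Cr^2\sigma l/\sqrt L$. By \eqref{variance}, the later conditional second moments add up to at least $\sigma^2l$. Lemma \ref{weak} bounds the probability of this case by
$$\frac{5C_0}{\sigma\sqrt l}+Cr^2\sqrt{l/L}.$$
The sum over $i$ is at most $C/z+Cr^2$.

Suppose finally that $k^\dagger\ge L-l_0$. Start $F$ at the first $k\ge L-l_0$ with $f(y_k)\le C_0$. Its value there is at most $C_0+o(1)$. By optional sampling and Markov's inequality, this case and the event $f(y_L)>z$ occur together with probability at most $(C_0+o(1))/z$.

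Since $r=r_L\to0$, the three bounds give $\limsup_L\Pr(f(y_L)>z)\le C/z$, with $C$ independent of $z$. On $\{f(y_L)\le z\}$ we have $|y_L|\le r_Le^z$, which tends to zero. As $z$ is arbitrary, $y_L\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $m\le3$, necessity follows from Proposition \ref{recurrent} by letting $\alpha\to0$, and sufficiency is Proposition \ref{construction}. For $m\ge4$, sufficiency is Theorem \ref{schedules}(ii). If the series diverges, then (a) gives $\PP_\theta(\mathcal D)=1$ on $\Theta$. By Proposition \ref{transient}, $\PP_\theta(\theta\in\M_n)\to0$ for almost every $\theta\in\Theta$. Since $\Theta$ has positive volume, (b) fails for every $\alpha<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sureloss}]
Fix $A$, and fix the first $N$ observations, assumed to include all values. There are countably many such choices. Give $\theta$ the Dirichlet law with parameter $Ne_N$, and draw the later observations independently from $\theta$. This law has a positive density, so by Fubini's theorem it suffices to prove the claim almost surely in this model.

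The posterior law at time $n\ge N$ is Dirichlet with parameter $ne_n$. Put $p_n=e_n(A)$, $t_n=1/((n+1)W_n)$, and $S_n=\sum_{j\in A}Y_{n,j}$. By \eqref{walk}, $S_n$ is a martingale. It rises by $t_n(1-p_n)$ with conditional probability $p_n$, and otherwise falls by $t_np_n$. Also $p_n\to\theta(A)\in(0,1)$.

On $\{\sup_nS_n\le K\}$, the conditional Borel--Cantelli lemma shows that $S_n+t_n(1-p_n)\le K$ for all large $n$. So $S_n+t_n(1-p_n)$ is bounded above on $\{\sup_nS_n<\infty\}$. If we stop when this $\F_n$-measurable quantity first exceeds a constant, the stopped martingale is bounded above and converges. Hence $S_n$ converges on $\{\sup_nS_n<\infty\}$, and there $t_n\to0$.

If instead we stop when $|S_n|+t_n$ first exceeds a constant, the stopped martingale is bounded, so its conditional variances $t_n^2p_n(1-p_n)$ are summable. Hence $\sum_nt_n^2<\infty$ on $\{\sup_nS_n<\infty\}$. It follows that $S_n>1$ infinitely often on $\mathcal D$.

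When $S_n>1$, we have $e_n(A)>\pi_n(A)+W_n\ge\uP_n(A)$. Let $F$ be the event that $\theta(A)\le\uP_n(A)$ for all $n\ge N'$. At times $n\ge N'$ with $S_n>1$,
$$\Pr(F\mid\F_n)\le\Pr(\theta(A)<e_n(A)\mid\F_n).$$
The right side tends to $1/2$ by the normal approximation to the beta law. By L\'evy's zero-one law, $F\cap\mathcal D$ is null. As $N'$ is arbitrary, $\uP_n(A)<\theta(A)$ infinitely often on $\mathcal D$. Applying this to $A^c$ gives the other inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alexander}
Kenneth~S. Alexander.
\newblock Controlled random walk with a target site.
\newblock arXiv:1303.3655, 2013.

\bibitem{bcc}
Tomasz~R. Bielecki, Tao Chen, and Igor Cialenco.
\newblock Recursive construction of confidence regions.
\newblock arXiv:1605.08010, 2016.

\bibitem{brown}
Lawrence~D. Brown.
\newblock Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
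\newblock {\em The Annals of Mathematical Statistics}, 42:855--903, 1971.

\bibitem{burkholder}
Donald~L. Burkholder.
\newblock Distribution function inequalities for martingales.
\newblock {\em The Annals of Probability}, 1:19--42, 1973.

\bibitem{cccm}
Michele Caprio, Mengqi Chen, Siu~Lun Chau, and Krikamol Muandet.
\newblock Fixed points and envelope dynamics on credal hyperspaces.
\newblock arXiv:2510.04769, 2025.

\bibitem{cg}
Michele Caprio and Ruobin Gong.
\newblock Dynamic precise and imprecise probability kinematics.
\newblock arXiv:2110.04382, 2021.

\bibitem{cm}
Michele Caprio and Sayan Mukherjee.
\newblock Ergodic theorems for dynamic imprecise probability kinematics.
\newblock {\em International Journal of Approximate Reasoning}, 152:325--343, 2023.

\bibitem{cs}
Michele Caprio and Teddy Seidenfeld.
\newblock Constriction for sets of probabilities.
\newblock {\em Proceedings of Machine Learning Research}, 215:84--95, 2023.

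\bibitem{cwr}
Ben Chugg, Hongjian Wang, and Aaditya Ramdas.
\newblock Time-uniform confidence spheres for means of random vectors.
\newblock arXiv:2311.08168, 2023.

\bibitem{dr}
Donald~A. Darling and Herbert Robbins.
\newblock Confidence sequences for mean, variance, and median.
\newblock {\em Proceedings of the National Academy of Sciences}, 58:66--68, 1967.

\bibitem{dz}
Persi Diaconis and Sandy~L. Zabell.
\newblock Updating subjective probability.
\newblock {\em Journal of the American Statistical Association}, 77:822--830, 1982.

\bibitem{gm}
Ruobin Gong and Xiao-Li Meng.
\newblock Judicious judgment meets unsettling updating: dilation, sure loss, and {S}impson's paradox.
\newblock {\em Statistical Science}, 36:169--190, 2021.

\bibitem{gundy}
Richard~F. Gundy.
\newblock The martingale version of a theorem of {M}arcinkiewicz and {Z}ygmund.
\newblock {\em The Annals of Mathematical Statistics}, 38:725--734, 1967.

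\bibitem{gpz}
Ori Gurel-Gurevich, Yuval Peres, and Ofer Zeitouni.
\newblock Localization for controlled random walks and martingales.
\newblock arXiv:1309.4512, 2013.

\bibitem{hrms}
Steven~R. Howard, Aaditya Ramdas, Jon McAuliffe, and Jasjeet Sekhon.
\newblock Time-uniform, nonparametric, nonasymptotic confidence sequences.
\newblock {\em The Annals of Statistics}, 49:1055--1080, 2021.

\bibitem{jeffrey}
Richard~C. Jeffrey.
\newblock {\em The Logic of Decision}.
\newblock McGraw-Hill, 1965.

\bibitem{lamperti}
John Lamperti.
\newblock Criteria for the recurrence or transience of stochastic process. {I}.
\newblock {\em Journal of Mathematical Analysis and Applications}, 1:314--330, 1960.

\bibitem{lecam}
Lucien Le~Cam.
\newblock On some asymptotic properties of maximum likelihood estimates and related {B}ayes' estimates.
\newblock {\em University of California Publications in Statistics}, 1:277--330, 1953.

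\bibitem{petrov}
Valentin~V. Petrov.
\newblock {\em Limit Theorems of Probability Theory}.
\newblock Oxford University Press, 1995.

\bibitem{wr}
Ian Waudby-Smith and Aaditya Ramdas.
\newblock Estimating means of bounded random variables by betting.
\newblock {\em Journal of the Royal Statistical Society Series B}, 86:1--27, 2024.

\bibitem{zaitsev}
Andrei~Yu. Zaitsev.
\newblock Multidimensional version of the results of {K}oml\'os, {M}ajor and {T}usn\'ady for vectors with finite exponential moments.
\newblock {\em ESAIM: Probability and Statistics}, 2:41--108, 1998.

\end{thebibliography}

\end{document}
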